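# Sharp Generalization Rates of Detached Error Feedback with Random Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Huang (2022) introduced detached error feedback (DEF) and a variant DEF-A. They argued that random sparsification gives DEF-A a smaller generalization exponent on non-convex losses. We determine the worst-case generalization error of both methods up to constant factors, jointly in the number of rounds $T$, the sample size $N$, the number of workers $K$ and the transmitted fraction $\delta$. The result holds for every detachment coefficient $\lambda$ once $T\ge K^{1/a}/\delta$, where the loss is $L$-smooth, the learning rate is $c/t$, and $a=Lc$. In this range DEF and DEF-A have the same rate. Compression has no effect on that rate until $\delta$ falls below $(K/T^a)^{1/(1+a)}$. Below this threshold it gives a polynomial gain, which is largest for plain error feedback and disappears at $\lambda=1$. For a fixed number of workers, DEF-A improves on DEF only during the first $1/\delta$ rounds, by a factor $\delta T$ up to logarithms. The lower bounds concern the generalization error itself, so no other method of analysis can improve these rates.

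## 1. Introduction

Gradient compression is meant to save communication, but it is sometimes also credited with better generalization. Xu and Huang (2022) gave a quantitative version of this idea for random block-wise gradient sparsification (RBGS). Ignoring a factor $1-K/N$ in $a$, their Theorem 4.6 bounds the generalization error by

$$\mathcal O\big(T^{a/(1+a)}\big)\ \text{ for DEF},\qquad \mathcal O\big(T^{\sqrt\delta a/(1+\sqrt\delta a)}\big)\ \text{ for DEF-A}.\tag{1}$$

The first exponent is that of SGD (Hardt et al., 2016). The second suggests that any amount of sparsification lowers it.

However, (1) suppresses the dependence on $N$, and a comparison of two upper bounds does not order two algorithms. The exponents also do not involve $\lambda$, the parameter that distinguishes DEF from ordinary error feedback. We address these points by proving matching bounds.

- We find the worst-case rate of DEF and DEF-A (Theorem 4.2). For fixed $\delta$ and large $T$, both equal $\Theta(\min\{1,(KT)^{a/(1+a)}/N\})$.
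- We locate the threshold at which sparsification starts to help, and find the exact rate beyond it. There, detachment has a polynomial cost in generalization.
- We show that the advantage of DEF-A lasts for $1/\delta$ rounds, and determine its size up to logarithms (Theorem 4.6).

## 2. Related Works

Let $\mathcal S=(\xi_1,\dots,\xi_N)$ be drawn i.i.d. from $\mathcal D$. Write $F_{\mathcal S}$ and $F_{\mathcal D}$ for the empirical and population means of a loss $f(\theta;\xi)$, where $\theta\in\mathbb R^d$.

**Compression.** Throughout, $H=1/\delta\ge2$ is an integer dividing $d$. In round $t$, RBGS draws a uniform starting index and keeps $\delta d$ cyclically consecutive coordinates. We denote this projection by $P_t$. The masks $P_t$ are shared by the workers and are independent of each other and of everything else. Our results also hold if one of $H$ fixed blocks is chosen uniformly.

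**Error Feedback.** Set $e_{k,0}=0$ and $z_{k,t}=x_t-\lambda e_{k,t}$, with $\lambda\in[0,1]$. In round $t=1,\dots,T$, each worker $k$ independently draws a uniform index $i_{k,t}\in[N]$. The updates are

$$
\begin{aligned}
g_{k,t}&=\nabla f(z_{k,t-1};\xi_{i_{k,t}}),& p_{k,t}&=e_{k,t-1}+\eta_tg_{k,t},\\
e_{k,t}&=(I-P_t)p_{k,t},& x_t&=x_{t-1}-\tfrac1K\textstyle\sum_kP_tp_{k,t}.
\end{aligned}\tag{2}
$$

DEF returns $y_T$, where $y_t=x_t-\frac1K\sum_ke_{k,t}$. DEF-A returns $x_T$. The case $\lambda=0$ is error feedback (EF; Stich et al., 2018; Karimireddy et al., 2019). For $K=\lambda=1$, the sequence $y_t$ is SGD. Stich and Karimireddy (2020) showed that, for optimization, EF acts like a delay of order $1/\delta$.

**Generalization Analysis.** Our upper bound uses the replace-one argument of Bousquet and Elisseeff (2002). It also truncates the influence of early samples, as in the $\mathcal O(T^{a/(1+a)}/N)$ bound of Hardt et al. (2016).

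The closest lower bound is that of Zhang et al. (2022), who show that the uniform stability of SGD can be $\Omega(T^a/N^{1+a})$. Their arXiv version also states an upper bound of this order, up to a logarithm. That statement is incompatible with the case $K=\lambda=1$, $T=2N$ of Theorem 4.2, and we do not use it.

Huang et al. (2023) prove stability bounds for randomly compressed gradient updates. Shin and Park (2026) study rounding on convex losses, and Gu et al. (2026) observe that compression can sharpen the loss landscape. We know of no published lower bound describing the dependence of (2) on $\delta$ or $\lambda$.

Storing the sample in the iterate and decoding it through the loss is a technique from convex lower bounds (Amir et al., 2021; Schliserman et al., 2024; Vansover-Hager et al., 2025). The product feature map below is the one used by Stoudenmire and Schwab (2016) for tensor-network classifiers.

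## 3. Hard Instances for Detached Error Feedback

### 3.1. Motivation

This subsection is informal. Put $b=\lambda a$. Before round $H$, a typical coordinate has not been sent. A worker sees only a $\lambda$ fraction of its own updates, so perturbations grow like $t^b$. After round $H$, the delay is short compared with the elapsed time, and perturbations grow like $t^a$. For $T\ge H$, a perturbation made in round $s$ should therefore be amplified by

$$\Phi_s=\begin{cases}(H/s)^b\,(T/H)^a,&s\le H,\\ (T/s)^a,&s>H.\end{cases}$$

For $T<H$, put $\Phi_s=(T/s)^b$. One draw moves the average model by about $1/(Ks)$. This suggests a generalization error of $K\Gamma/N$, where

$$\Gamma=\sum_{s=1}^T\min\Big\{1,\frac{\Phi_s}{Ks}\Big\}.\tag{3}$$

A bounded loss cannot amplify many samples to unit size in separate directions. We therefore map the whole record of early samples to a single direction and amplify that direction. Under strong compression this is done twice: by each worker before the first communication, and then jointly after it.

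### 3.2. Construction

We normalize $L=1$. A sample is a uniform *label* $i\in[2N]$.

**Registers.** The first register is $u\in\mathbb R^{2N}$. The second register $v$ has one coordinate for each subset of the coordinates of $u$. A third register $w$, when needed, is built from $v$ in the same way. All registers start at zero.

We say that $u_i$ *carries* the label $i$, and that a subset carries every label carried by one of its members. In any register, $\Pi_i$ projects onto the coordinates carrying $i$. On $v$, let $X_i$ exchange the coordinates $I$ and $I\triangle\{i\}$ for all $I\subseteq[2N]$.

With $\vartheta(s)=\frac12\arctan s$, define

$$\phi(u)=\bigotimes_j\big(\cos\vartheta(u_j),\ \sin\vartheta(u_j)\big),\qquad \pi(v)=\frac{v}{\sqrt{1+\|v\|^2}}.$$

The map $\phi$ sends a register to the next one. Its coordinate $I$ has the sine factors at $j\in I$.

**Phases.** Fix a smooth nondecreasing function $\alpha$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $R>0$, fix a $C^2$ function $\Psi_R$ on $[0,\infty)$ that equals $s^2/2$ on $[0,R]$, is constant beyond $3R$, and satisfies $0\le\Psi_R'(s)\le s$ and $|\Psi_R''|\le1$. We use five kinds of losses.

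| Phase | Loss on label $i$ |
|---|---|
| Record | $-\vartheta(u_i)$ |
| Idle | $0$ |
| Hash at scale $\varepsilon\le1$ | $-\kappa\varepsilon^2\langle\pi(v/\varepsilon),\phi(u/\varepsilon)\rangle$ |
| Amplify | $-\Psi_R(\lVert v\rVert)$ |
| Read | $-\kappa'\big(1-\alpha(\lVert v\rVert/R)\big)\langle v,Q_iv\rangle$ |

Here $\kappa$ is a small absolute constant, $0<\kappa'\le\kappa$, and $Q_i$ is $\Pi_i$ or $X_i$.

A *stage* is the sequence Idle, Hash, Amplify. Our sequence of phases $f_0,\dots,f_J$ consists of Record, one or two stages, and Read. A second stage acts on $(v,w)$ in place of $(u,v)$. Read acts on the last register.

**Clocks.** Let $A\ge1$ bound all $|f_j|$ and $\|\nabla f_j\|$. Add coordinates $r_1,\dots,r_J$, and put

$$\alpha_j=\alpha(r_j/\Lambda),\qquad \alpha_{J+1}=0,\qquad \omega_j=(1-\alpha_{j+1})\prod_{l=1}^{j}\alpha_l .$$

The weights $\omega_j$ sum to one. The loss, which does not depend on time, is

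$$f(\theta;i)=\sum_{j=0}^J\omega_j(r)\big(f_j(\theta;i)-2jA\big)-\frac12\sum_{j=1}^J\Psi_{2\Lambda}(|r_j|).\tag{4}$$

The initial values of the clocks determine when the phases change.

## 4. Theoretical Analysis

**Assumption 4.1.** Each $f(\cdot;\xi)$ takes values in $[0,1]$, is $G$-Lipschitz and is $L$-smooth. The learning rate is $\eta_t=c/t$.

This is the setting of Hardt et al. (2016), and it implies the smoothness and moment assumptions of Xu and Huang. Define

$$\epsilon_{\rm DEF}=\sup\mathbb E[F_{\mathcal D}(y_T)-F_{\mathcal S}(y_T)],\qquad \epsilon_{\rm DEF\text{-}A}=\sup\mathbb E[F_{\mathcal D}(x_T)-F_{\mathcal S}(x_T)].$$

The suprema are over dimensions, initial points, distributions, and losses satisfying Assumption 4.1. The symbols $\lesssim$ and $\asymp$ hide positive factors depending only on $c,L,G,\lambda$. Proofs are in the Appendix.

### 4.1. Generalization Rate

**Theorem 4.2** (Generalization Error of DEF(-A), Appendices A and B). *Put $B=(\delta T)^a/K$ and $\delta_\star=(K/T^a)^{1/(1+a)}$. Suppose $T\ge1/\delta$. If $\lambda>0$, suppose also that $B\ge1$. Then for every $N$,*

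$$\epsilon_{\rm DEF}\asymp\epsilon_{\rm DEF\text{-}A}\asymp\min\Big\{1,\frac{Km}N\Big\},$$

*where*

$$
m=\begin{cases}
(T^a/K)^{1/(1+a)},&\delta\ge\delta_\star,\\[3pt]
\big(\delta^{(1-\lambda)a}\,T^a/K\big)^{1/(1+\lambda a)},&\delta<\delta_\star,\ \lambda>0,\\[3pt]
B\log\dfrac{e}{\delta\max\{B,1\}},&\delta<\delta_\star,\ \lambda=0.
\end{cases}
$$

**Remark 4.3.** Fix $\delta$ and $K$. DEF-A can have constant generalization error at $T\asymp N^{1+1/a}$. Hence any valid bound $\mathcal O(T^p/N^q)$ with $q>0$ has $p/q\ge a/(1+a)$. In particular, the second exponent in (1) cannot come with a factor $1/N$.

The explicit prefactor in Appendix B.2 of Xu and Huang does decay more slowly than $1/N$. What fails is the inference that DEF-A has a better worst-case generalization rate than DEF. Their Polyak–Łojasiewicz condition is used only for the optimization error, and we do not impose it.

**Remark 4.4.** The condition $\delta<\delta_\star$ is equivalent to $B<H$. In this range, for $\lambda>0$, we have $m=H(B/H)^{1/(1+\lambda a)}$. This increases with $\lambda$ and reaches the uncompressed value at $\lambda=1$. For example, take $a=K=1$ and $\delta=T^{-3/4}$.

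| $\lambda$ | $0$ (EF) | $0.3$ (default in DEF) | $1$ |
|---|---|---|---|
| Order of $m$ | $T^{1/4}\log T$ | $T^{19/52}$ | $T^{1/2}$ |

**Remark 4.5.** The upper bound $\mathcal O(\min\{1,K\Gamma/N\})$ holds for all parameter values, and for any shared i.i.d. masks that keep each coordinate with probability $\delta$. The lower bounds use the block structure of RBGS. The hard instances depend on the parameters, and their dimension is at least exponential in $N$ (doubly exponential with two stages).

### 4.2. The Early Stage of Training

**Theorem 4.6** (Advantage of DEF-A, Appendices A and B). *Let $T\le1/\delta$, and allow constants to depend on $K$. Put $m_0=T^{\lambda a/(1+\lambda a)}$ if $\lambda>0$, and $m_0=\log(eT)$ if $\lambda=0$. Then*

$$\epsilon_{\rm DEF}\asymp\min\{1,m_0/N\},\qquad \delta T\lesssim\frac{\epsilon_{\rm DEF\text{-}A}}{\epsilon_{\rm DEF}}\lesssim\delta T\log^2(eT).$$

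**Remark 4.7.** Xu and Huang proposed DEF-A for the early stage of training. Theorem 4.6 confirms an early advantage. Up to logarithms, the ratio of the two errors is the fraction of coordinates that have been sent at least once.

## 5. Conclusion

In the worst case, random sparsification changes the growth exponent of perturbations from $a$ to $\lambda a$ during the first $1/\delta$ rounds, and leaves it unchanged afterwards. This determines the generalization rates of both DEF and DEF-A. We have not found the sharp rate when $\lambda>0$ and $K\gg\max\{1,(\delta T)^a\}$, nor removed the logarithms in Theorem 4.6. The results do not rule out larger benefits of DEF-A on particular problems, but a proof of such benefits needs more than Assumption 4.1.

## Appendix A. Proof of the Upper Bounds

Replace $\xi_1$ by an independent copy and rerun (2) with the same indices and masks. Primes denote the second run, and $\Delta$ denotes the difference between the runs. Let $\nu_s$ be the number of workers drawing index $1$ in round $s$, so that $\mathbb E\nu_s=K/N$.

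Condition on the data and the indices. Write $\|\cdot\|_*=(\mathbb E_P\|\cdot\|^2)^{1/2}$, where the expectation is over the masks. Define

$$j_t=\frac{\eta_t}K\sum_k\|\Delta g_{k,t}\|_*,\qquad U_t=\sum_{s\le t}j_s.$$

### A.1. Lemmas

Neither lemma requires $f$ to be bounded.

**Lemma A.1.** *We have $\|\Delta x_T\|_*,\ \|\Delta y_T\|_*\le U_T\lesssim\sum_s\nu_s\Phi_s/(Ks)$.*

*Proof.* Let $M_{s,t}=I-\prod_{r=s}^t(I-P_r)$ and $\bar g_s=\frac1K\sum_kg_{k,s}$. Unrolling (2) gives

$$x_t=x_0-\sum_{s\le t}\eta_sM_{s,t}\bar g_s,\qquad e_{k,t}=\sum_{s\le t}\eta_s(I-M_{s,t})g_{k,s}.\tag{5}$$

Hence $y_t=x_0-\sum_{s\le t}\eta_s\bar g_s$, and the first inequality follows.

The projection $M_{s,t}$ is independent of the gradients of round $s$. It keeps each coordinate with probability $q_{s,t}=1-(1-\delta)^{t-s+1}\le\delta t$. Put $d_t=\frac1K\sum_k\|\Delta z_{k,t}\|_*$ and $\beta_t=2cG\nu_t/(Kt)$. The triangle inequality and smoothness give

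$$d_t\le\sum_{s\le t}\big(\sqrt{q_{s,t}}+\lambda\sqrt{1-q_{s,t}}\big)j_s,\qquad j_t\le\frac atd_{t-1}+\beta_t.$$

For $t\le H$, it follows that

$$U_t\le\Big(1+\frac bt+a\sqrt{\delta/t}\Big)U_{t-1}+\beta_t.\tag{6}$$

For $t>H$, use $W_t=\sum_{s\le t}(1-\delta/2)^{t-s}j_s$. It satisfies $W_t\le U_t$ and $d_t\le U_t+W_t$. The potential $V_t=U_t+\frac{2aH}{t+1}W_t$ then obeys

$$
\begin{aligned}
V_t&\le V_{t-1}-\frac atW_{t-1}+\Big(1+\frac{2aH}t\Big)j_t\\
&\le\Big(1+\frac at+\frac{4a^2H}{t^2}\Big)V_{t-1}+(1+2a)\beta_t .
\end{aligned}\tag{7}
$$

Finally, $V_H\le(1+2a)U_H$, $\sum_{t\le H}\sqrt{\delta/t}\le2$ and $\sum_{t>H}H/t^2\le1$. Unrolling (6) and (7) proves the second inequality. ∎

Since $s\mapsto\min\{1,s\}$ is subadditive, Lemma A.1 gives

$$\mathbb E\min\{1,U_T\}\lesssim\min\{1,K\Gamma/N\}.\tag{8}$$

**Lemma A.2.** *Let $h(\theta;\xi)$ be bounded and Lipschitz in $\theta$, with both constants $\lesssim1$. Let $h_{\mathcal D}$ and $h_{\mathcal S}$ be its population and empirical means, and let $\mathcal B$ be an event determined by the masks. For $\theta\in\{x_T,y_T\}$,*

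$$\big|\mathbb E\big[\mathbf 1_{\mathcal B}(h_{\mathcal D}(\theta)-h_{\mathcal S}(\theta))\big]\big|\lesssim\sqrt{\Pr(\mathcal B)}\,\min\{1,K\Gamma/N\}.$$

*Proof.* By exchangeability, the expectation equals $\mathbb E[\mathbf 1_{\mathcal B}(h(\theta';\xi_1)-h(\theta;\xi_1))]$. The difference is $\lesssim\min\{1,\|\Delta\theta\|\}$ in absolute value. Apply Cauchy–Schwarz over the masks, then Lemma A.1 and (8). ∎

### A.2. Main Proof

Take $h=f$ and let $\mathcal B$ be the whole space. It remains to estimate $\Gamma$.

- If $T\ge H$ and $B\ge H$, then $m\ge H$. The terms of (3) with $s>m$ equal $(m/s)^{1+a}$, so $\Gamma\lesssim m$.
- If $T\ge H$, $1\le B<H$ and $\lambda>0$, then $m^{1+b}=BH^b\ge1$. Every term is at most $\min\{1,(m/s)^{1+b}\}$, so $\Gamma\lesssim m$.
- If $T\ge H$, $B<H$ and $\lambda=0$, the terms with $s>H$ sum to $\mathcal O(B)$. The others sum to $\sum_{s\le H}\min\{1,B/s\}\asymp m$.
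- If $T\le H$, then $\Gamma\le\sum_s\min\{1,T^b/s^{1+b}\}\lesssim m_0$.

For the improved bound on DEF-A, let $T\le H$. By (5) and $q_{s,T}\le\delta T$,

$$\|\mathbb E_P\Delta x_T\|\le\delta T\,U_T,\qquad \|\Delta x_T\|_*\le\sqrt{\delta T}\,U_T,\qquad \|x_T-x_0\|_*\lesssim\sqrt{\delta T}\log(eT).$$

The last bound also holds for $x_T'$. By smoothness, $f(x_T';\xi_1)-f(x_T;\xi_1)$ differs from $\langle\nabla f(x_0;\xi_1),x_T'-x_T\rangle$ by at most

$$L\|\Delta x_T\|\big(\|x_T-x_0\|+\|x_T'-x_0\|\big).$$

Its expectation over the masks is therefore $\lesssim\delta T\log(eT)\,U_T$. Since $U_T\le2cG\log(eT)$, we have $U_T\lesssim\log(eT)\min\{1,U_T\}$. Now (8) gives

$$\epsilon_{\rm DEF\text{-}A}\lesssim\delta T\log^2(eT)\min\{1,m_0/N\}.\qquad∎$$

## Appendix B. Proof of the Lower Bounds

We first make two reductions.

**Scaling.** It suffices to construct a $1$-smooth loss $f$ with $|f|,\|\nabla f\|\lesssim1$, run with $\eta_t=a/t$. For a small constant $\varrho$, the loss $\frac12+L\varrho^2f(\theta/\varrho)$ then satisfies Assumption 4.1. Its trajectories with learning rate $c/t$ are scaled by $\varrho$, and its generalization error by $L\varrho^2$.

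**One block.** Let the loss depend only on the first $d_0$ coordinates. RBGS splits these coordinates in some round with probability at most $2Td_0/d$. Since we may let $d\to\infty$, we may assume that each round sends all of them with probability $\delta$, and otherwise sends none. We call a round of the first kind a *sync*. Lemma A.2 applies to these masks too.

Call the negative gradient the *force*, and put $y_{k,t}=x_t-e_{k,t}$. In a round without a sync, $x$ stays fixed, $y_k$ gains $\eta_t$ times the force at $z_k$, and $z_k$ gains $\lambda\eta_t$ times that force. At a sync, $x$ and all $y_k,z_k$ become the average of the updated $y_k$. In particular, $x_T=y_\sigma$, where $\sigma$ is the last sync, or $0$ if there is none.

As long as the forces on a coordinate are nonnegative, we have $x\le z_k\le y_k$ in that coordinate, and $x$, $y$ and $\min_ky_k$ are nondecreasing. Vector inequalities below are entrywise.

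### B.1. Lemmas

**Lemma B.1** (Feature map). *We have $\|\phi\|=1$, and the first two derivatives of $\phi$ have norm at most $1$. If $u\ge0$, then $\phi(u)\ge0$ and*

$$\|\Pi_i\phi(u)\|^2\gtrsim\min\{1,\|\Pi_iu\|^2\}.$$

*For the first register, also $\langle\phi(u),X_i\phi(u)\rangle\gtrsim\min\{1,u_i\}$.*

*Proof.* Differentiate with respect to the angles. The vectors $\phi$, $\partial_j\phi$ and $\partial_j\partial_l\phi$ for $j<l$ are orthonormal, and $\partial_j^2\phi=-\phi$. Along a unit vector, the first and second derivatives thus have norms $1$ and at most $\sqrt3$. The chain rule with $|\vartheta'|,|\vartheta''|\le\frac12$ gives the derivative bounds.

With $j$ ranging over the coordinates carrying $i$,

$$\|\Pi_i\phi(u)\|^2=1-\prod_j\cos^2\vartheta(u_j)\ge1-\exp\Big(-\sum_j\sin^2\vartheta(u_j)\Big),$$

and $\sin^2\vartheta(s)\gtrsim\min\{1,s^2\}$. Finally, $\langle\phi,X_i\phi\rangle=\sin2\vartheta(u_i)=u_i/\sqrt{1+u_i^2}$. ∎

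**Lemma B.2** (Smoothness). *For small absolute $\kappa$, one can choose $A$ and $\Lambda$ depending only on $R$ so that (4) is $1$-smooth. Its values and gradients are then bounded in terms of $R$ alone.*

*Proof.* The maps $\pi$ and $\phi$ and their first two derivatives have dimension-free bounds. The Hessian bound of Hash does not depend on $\varepsilon$, and that of Read does not depend on $R$, by scaling. So for small $\kappa$, every phase other than Amplify is $\frac12$-smooth. Amplify is $1$-smooth and acts on one register. Since $\varepsilon\le1$, we can take $A$ to depend only on $R$.

For a register $\mathsf r$, let $\bar\omega_{\mathsf r}$ be the weight of its Amplify phase, or zero if it has none. Both $\omega_j$ and $1-\omega_j$ are nonnegative and have Hessian $\mathcal O(\Lambda^{-2})$. A nonnegative $\beta$-smooth function $\omega$ satisfies $\|\nabla\omega\|^2\le2\beta\omega$. Hence, for every $j$ and $\mathsf r$,

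$$\|\nabla\omega_j\|^2\le\mathcal O(\Lambda^{-2})\min\{\omega_j,1-\omega_j\}\le\mathcal O(\Lambda^{-2})(1-\bar\omega_{\mathsf r}).$$

Consider a direction with register components $h_{\mathsf r}$ and clock component $h_0$. The second derivative of (4) in this direction is, in absolute value, at most

$$\sum_{\mathsf r}\Big[\frac{1+\bar\omega_{\mathsf r}}2\|h_{\mathsf r}\|^2+\mathcal O\Big(\frac A\Lambda\Big)\sqrt{1-\bar\omega_{\mathsf r}}\,\|h_{\mathsf r}\|\|h_0\|\Big]+\Big(\frac12+\mathcal O\Big(\frac A{\Lambda^2}\Big)\Big)\|h_0\|^2 .$$

Each cross term is at most $\frac12(1-\bar\omega_{\mathsf r})\|h_{\mathsf r}\|^2+\mathcal O(A^2/\Lambda^2)\|h_0\|^2$. Taking $\Lambda$ to be a large multiple of $A$ completes the proof. ∎

Extend the masks to all rounds $t\ge1$. Put $\sigma_0=H$, and let $\sigma_1<\sigma_2<\cdots$ be the syncs after round $H$. Define

$$\mathcal G=\Big\{\text{no sync in rounds }1,\dots,H,\ \text{ and }\ \sum_{j\ge0}(\sigma_{j+1}/\sigma_j-1)^2\le8\Big\}.$$

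On $\mathcal G$, every interval $(s,4s]$ with $s\ge H$ contains a sync.

**Lemma B.3** (Growth). *We have $\Pr(\mathcal G)\ge1/8$. Consider a nonnegative scalar coordinate whose forces are nonnegative up to round $t$ and equal $\mu z_k$ in rounds $(s,t]$, where $s\ge1$ and $\mu\in\{\frac12,1\}$.*

1. *Always, $\max_ky_{k,t}\le(t/s)^{\mu a}\max_ky_{k,s}$.*
2. *If there is no sync up to round $t$, then $z_{k,t}\asymp(t/s)^{\mu b}z_{k,s}$.*
3. *On $\mathcal G$, if $s\ge H$ and $t\ge4s$, then $x_t\gtrsim(t/s)^{\mu a}\min_ky_{k,s}$.*

*The upper bounds in 1 and 2 need only that the forces are at most $\mu z_k$.*

*Proof.* There is no sync in the first $H$ rounds with probability $(1-1/H)^H\ge1/4$. Independently of this, each gap $\sigma_{j+1}-\sigma_j$ is geometric, is independent of $\sigma_j$, and has second moment at most $2H^2$. Also

$$\mathbb E\sum_j\sigma_j^{-2}=H^{-2}+\delta\sum_{t>H}t^{-2}\le2H^{-2}.$$

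The sum in $\mathcal G$ therefore has mean at most $4$, and Markov's inequality gives $\Pr(\mathcal G)\ge1/8$.

In round $r$, the quantity $\max_ky_k$ grows by a factor of at most $1+\mu a/r$. Without a sync, $z_k$ grows by the factor $1+\mu b/r$. This proves 1 and 2.

For 3, let $\tau_j=\sum_{\sigma_j<r\le\sigma_{j+1}}a/r\le a(\sigma_{j+1}/\sigma_j-1)$. Since $z_k\ge x$, the value of $x$ grows between these two syncs by a factor of at least $1+\mu\tau_j\ge\exp(\mu\tau_j-\tau_j^2/2)$. On $\mathcal G$ we have $\sum_j\tau_j^2\le8a^2$. Multiply these factors from the first sync after $s$, which is at most $4s$, to the last sync up to $t$, which exceeds $t/4$. ∎

Let $(x^\circ,y^\circ,z^\circ)$ be the scalar run with initial value $1$ and force $z^\circ/2$. It depends only on the syncs, and $z^\circ$ is nondecreasing. We start clock $j$ at $\Lambda/\ell_j$, for a deterministic level $\ell_j\ge1$.

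**Lemma B.4** (Clocks). *The following hold for every pattern of syncs. If $z_t^\circ\le\ell_j$, then $\alpha_j=0$ at all $z_{k,s}$ with $s\le t$. If $z_t^\circ\ge2\ell_j$, then $\alpha_j=1$ at all $z_{k,s}$ and $y_s$ with $s\ge t$.*

*Proof.* The values $f_j-2jA$ are nonincreasing in $j$, and increasing a clock moves weight to later phases. So the force on a clock at $r\ge0$ is nonnegative. It is at least $r/2$ for $r\le2\Lambda$, and equals $r/2$ for $r\le\Lambda$. The last fact proves the first claim.

For the second claim, we show by induction that the clock satisfies

$$z_k\ge\min\{\Lambda z^\circ/\ell_j,\,2\Lambda\},\qquad y_k\ge\min\{\Lambda y^\circ/\ell_j,\,2\Lambda\}.$$

If $z_k\ge2\Lambda$, then $y_k\ge2\Lambda$ too, and a local update preserves both bounds. Otherwise $z_k\ge\Lambda z^\circ/\ell_j$. The force is then at least the scaled reference force, so both bounds are again preserved. At a sync, both follow by averaging the bound on the updated $y_k$. Since $y^\circ\ge z^\circ$, the claim follows. ∎

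Choose a sufficiently large integer constant $C_0\ge4$, and put $D=4C_0$. By Lemma B.3, we can arrange $z_n^\circ\le\ell_j$ and $z^\circ_{C_0n}\ge2\ell_j$ in two situations.

- *On $\mathcal G$, for $n\ge H$.* Take $\ell_j=y_H^\circ(n/H)^{a/2}$.
- *For $\lambda>0$, when there is no sync up to round $C_0n$.* Take $\ell_j=z_n^\circ$.

Here $y_H^\circ$ and $z_n^\circ$ are the deterministic values obtained without syncs. We call either choice a *switch at $n$*. On the corresponding event, $\alpha_j$ is $0$ in rounds up to $n$ and $1$ in rounds after $C_0n$. It is also $1$ at $y_t$ for $t\ge C_0n$.

Consecutive switch times will have ratio at least $D$, and all switches will work on a common event of positive probability. Since the levels are deterministic, this implies $\ell_{j+1}\ge2\ell_j$.

A *stage from $n$ to $n'$*, where $n'\ge D^3n$, has switches to Idle at $n$, to Hash at $Dn$, to Amplify at $D^2n$, and to the next phase at $n'$. It is *global* if $n\ge H$ and $\mathcal G$ holds. It is *local* if $\lambda>0$ and there is no sync up to round $n'$. Put

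$$\rho=\varepsilon(n'/n)^a\ \text{ for a global stage},\qquad \rho=\varepsilon(n'/n)^b\ \text{ for a local stage}.$$

**Lemma B.5** (One stage). *Call the input and output registers $u$ and $v$. Suppose that the switches work as described, that the forces on $u$ before Hash are nonnegative, that $\rho\le1$, and that $R$ is a sufficiently large constant. Then the $v$-part of $y_{k,n'}$ is*

$$\rho_k\,\phi(\hat u_k/\varepsilon),\qquad\text{with }\rho_k\asymp\rho .$$

*In a global stage, all $\hat u_k$ are equal and dominate the $u$-part of $y_n$. In a local stage, $\hat u_k$ dominates the $u$-part of $z_{k,n}$.*

*Suppose further that the next phase is Read and $T\lesssim n'$. Then for $C_0n'\le t\le T$, the weight of Read at $y_t$ is one, and its loss there satisfies*

$$-f_J(y_t;i)\gtrsim\kappa'\rho^2\langle\bar\phi,Q_i\bar\phi\rangle,\qquad\text{where }\bar\phi=\tfrac1K\textstyle\sum_k\phi(\hat u_k/\varepsilon).\tag{9}$$

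*All constants are independent of $\kappa'$.*

*Proof.* Only Idle acts in rounds $(C_0n,Dn]$. In a global stage, this interval contains a sync, after which all copies of $u$ agree. In both cases, let $\hat u_k$ be the $u$-part of $z_{k,Dn}$. The domination claims follow from monotonicity.

Suppose $v=s\,\phi(u/\varepsilon)$ with $s\ge0$. Since $\|\phi\|=1$, we have $(D\phi)^\top\phi=0$, where $D\phi$ is the Jacobian. So Hash exerts no force on $u$. Its force on $v$ is

$$\kappa\varepsilon(1+s^2/\varepsilon^2)^{-3/2}\,\phi(u/\varepsilon).$$

The force of Amplify is also a nonnegative multiple of $\phi(u/\varepsilon)$. By induction, up to round $n'$, worker $k$ queries the fixed input $\hat u_k$, and its output stays on the ray through $\phi(\hat u_k/\varepsilon)$. It remains to follow the scalar coefficient.

The learning rates in $(Dn,C_0D^2n]$ have bounded sum, and the force at coefficient $s$ is at most $\varepsilon+s$. So the coefficient is $\mathcal O(\varepsilon)$ throughout this interval. Hash has weight one in $(C_0Dn,D^2n]$, where the learning rates sum to $\Omega(1)$ and the force is $\Omega(\varepsilon)$. Thus the coefficient of each $y_k$ is $\asymp\varepsilon$ at time $C_0D^2n$. In a local stage, the coefficient of $z_k$ is $\lambda$ times that of $y_k$.

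Only Amplify acts in $(C_0D^2n,n']$. The upper bounds of Lemma B.3 keep the coefficients $\mathcal O(\rho)$, independently of $R$. For large $R$ the force is therefore exactly $z_k$, and Lemma B.3 gives $\rho_k\asymp\rho$.

After round $n'$, only Amplify and Read act. Both forces have norm at most $\|v\|$, and the remaining learning rates have bounded sum. All copies of $v$ therefore stay within a radius that is independent of $R$ and $\kappa'$. Choose $R$ larger than this radius.

In the ball of radius $R$, the two forces are $v$ and $2\kappa'Q_iv$. Both are nonnegative when $v\ge0$. Hence the $v$-part of $y_t$ dominates that of $y_{n'}$. Since $Q_i$ has nonnegative entries, (9) follows. ∎

Write the part of (4) that depends on the label as $-h_i^{\rm rec}-h_i^{\rm read}$, where

$$h_i^{\rm rec}=\omega_0\,\vartheta(u_i),\qquad h_i^{\rm read}=-\omega_Jf_J(\cdot\,;i).$$

**Lemma B.6** (Signs). *The following hold at every $y_t$, for every pattern of syncs.*

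1. *If label $i$ does not occur in $\mathcal S$, then $h_i^{\rm rec}=h_i^{\rm read}=0$.*
2. *For every $i$, $h_i^{\rm rec}\ge0$. If $Q_i=\Pi_i$, then also $h_i^{\rm read}\ge0$.*

*Proof.* For 1, we check that all coordinates carrying $i$ stay at zero. Amplify preserves this property, as do Record and Read on other labels.

For Hash, the force on the output lies in the span of $v$ and $\phi(u/\varepsilon)$. Both vanish on the coordinates carrying $i$. If the input coordinate $j$ carries $i$, then $u_j=0$, so $\partial_j\phi$ is supported on subsets containing $j$. The output vanishes on those subsets, so there is no force on $u_j$. Finally, $\Pi_iv=0$ implies $\langle v,Q_iv\rangle=0$ for both choices of $Q_i$.

For 2, suppose first that $z_t^\circ\le\ell_2$. Then Hash has not acted, so $u\ge0$. Otherwise $z_t^\circ>2\ell_1$, and $\omega_0(y_t)=0$ by Lemma B.4. The last claim holds because $\Pi_i$ is positive semidefinite. ∎

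### B.2. Main Proof

Let $N_i$ be the multiplicity of label $i$ in $\mathcal S$. By Lemma B.6, either family $h=h^{\rm rec}$ or $h=h^{\rm read}$ contributes

$$\sum_{i:N_i\ge1}\Big(\frac{N_i}N-\frac1{2N}\Big)h_i$$

to $F_{\mathcal D}-F_{\mathcal S}$. Whenever all $h_i\ge0$, this is at least

$$\frac1{2N}\sum_{j=1}^Nh_{\xi_j}.\tag{10}$$

By symmetry, it then suffices to bound $h_{\xi_1}$ from below on a suitable event of masks. We write $i=\xi_1$ and define $\nu_s$ as in Appendix A. The $\nu_s$ are independent of the masks. For any $\gamma_s\in[0,1]$, the inequality $\min\{1,s\}\ge1-e^{-s}$ gives

$$\mathbb E\min\Big\{1,\sum_s\gamma_s\nu_s\Big\}\ge1-\prod_s\Big(1-\frac{1-e^{-\gamma_s}}N\Big)^K\gtrsim\min\Big\{1,\frac KN\sum_s\gamma_s\Big\}.\tag{11}$$

The force of Record on $u_i$ is at least $1/4$ unless the queried value exceeds $1$. If Record has weight one up to round $n$, this has two consequences.

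- **(R1)** A draw of index $1$ by worker $k$ in round $s\le n$ makes $u_i\gtrsim1/(Ks)$ in $y_n$. If $\lambda>0$ and there is no sync up to $n$, it also makes $u_i\gtrsim1/s$ in $z_{k,n}$.
- **(R2)** If $\lambda=0$, then $u_i\gtrsim\min\{1,\sum_{s\le n}\nu_s/(Ks)\}$ in $y_n$. This uses that all queries equal $x$ and that $x\le y$.

Fix a sufficiently large constant $C_1$. In Cases 1–3 we assume $T>C_1H$, work on $\mathcal G$, and switch to Read at $n'=\lfloor T/D\rfloor$. There is a sync in $(T/4,T]$, so both outputs have the form $y_t$ with $t\ge C_0n'$. Thus (9) applies to both.

**Case 1: one global stage.** Suppose that $B\ge H$, or that $B<H$, $\lambda>0$ and $D^3\lceil m\rceil>H$.

Use a global stage from $n=\max\{H,\lceil m\rceil\}$ to $n'$, with $\varepsilon=(n/T)^a$ and $Q_i=\Pi_i$. We have $m\le\max\{H,T^{a/(1+a)}\}$, so $n'\ge D^3n$ for large $C_1$. Also $\rho=(n'/T)^a\asymp1$.

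In both subcases, $\varepsilon\lesssim1/(Km)$. If $B\ge H$, this follows from $(m/T)^a=1/(Km)$. Otherwise $\varepsilon=1/(KB)$ and $B=m(m/H)^b\gtrsim m$.

If index $1$ is drawn in a round $s\le m$, then (R1), Lemma B.1 and (9) give $h_i^{\rm read}\gtrsim\kappa'$. Take $\kappa'=\kappa$. By Lemma B.6, the gap is nonnegative outside $\mathcal G$. So (10) and (11), with $\gamma_s=\mathbf 1[s\le m]$, give the lower bound $\Omega(\min\{1,Km/N\})$.

**Case 2: a local stage followed by a global stage.** Suppose that $1\le B<H$, $\lambda>0$ and $D^3\lceil m\rceil\le H$.

First use a local stage from $\lceil m\rceil$ to $H$, with scale $1/m$. Its amplitude satisfies $\rho\le1$ and

$$\rho\asymp\frac1m\Big(\frac Hm\Big)^b=\frac1B.$$

Suppose that worker $k$ draws index $1$ in a round $s\le m$. By (R1) and Lemmas B.1 and B.5, we have $\|\Pi_iv\|\gtrsim1/B$ in $y_{k,H}$. All workers hold nonnegative vectors, so averaging causes no cancellation. Therefore, in $y_H$,

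$$\|\Pi_iv\|\gtrsim\frac1{KB}=\Big(\frac HT\Big)^a.$$

Next use a global stage on $(v,w)$ from $H$ to $n'$, with scale $(H/T)^a$. The forces on $v$ before this Hash are nonnegative, so Lemma B.5 applies, now with $\rho\asymp1$. Let Read act on $w$ with $Q_i=\Pi_i$. Lemma B.1 and (9) give $h_i^{\rm read}\gtrsim\kappa'$, and we conclude as in Case 1.

**Case 3: the logarithm for EF.** Suppose that $B<H$ and $\lambda=0$.

Use a global stage from $H$ to $n'$, with $\varepsilon=(H/T)^a=1/(KB)$ and $Q_i=X_i$. This readout is linear in small recorded values. By (R2), Lemma B.1 and (9), on $\mathcal G$,

$$h_i^{\rm read}\gtrsim\kappa'\min\Big\{1,\sum_{s\le H}\nu_s\min\{1,B/s\}\Big\}.$$

On $\mathcal G$ the output has $v\ge0$. By (10) and (11), the event $\mathcal G$ contributes at least $c_1\kappa'\min\{1,Km/N\}$ to the expected gap, where $c_1>0$ is independent of $\kappa'$.

Since $X_i$ is indefinite, we must also control the other sync patterns. For $\lambda=0$, all workers query $x$, which changes only at syncs. By Lemma B.4, when Hash first acts, Record has stopped and all copies of $u$ agree. As in Lemma B.5, $v$ then remains a nonnegative multiple of $\phi(u/\varepsilon)\ge0$ until Read first acts. By that time, Hash has stopped.

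From then on, the force at any $v\ge0$ is at least $-C\kappa'v$, for an absolute constant $C$. The only negative term comes from the cutoff in Read. So after a sync $\sigma$ at which $v\ge0$, and up to the next sync, the $v$-parts satisfy

$$y_t\ge\big(1-Ca\kappa'\log(t/\sigma)\big)x_\sigma .$$

Let $q=\lfloor\exp(1/(Ca\kappa'))\rfloor$, and take $\kappa'$ small enough that $q\ge4$. Let $\mathcal B$ be the event that some sync $\sigma$ is followed by no sync in $(\sigma,q\sigma]$. This event is disjoint from $\mathcal G$, and

$$\Pr(\mathcal B)\le\sum_{\sigma\ge1}\delta e^{-\delta(q-1)\sigma}\le\frac1{q-1}.$$

Outside $\mathcal B$, we have $v\ge0$ at all times, so Read contributes nonnegatively to the gap. Record always does, by Lemma B.6.

On $\mathcal B$, apply Lemma A.2 to $h^{\rm read}/\kappa'$. The contribution of Read is at least

$$-C_2\kappa'(q-1)^{-1/2}\min\{1,Km/N\},$$

where $C_2$ is independent of $\kappa'$. Choose the constant $\kappa'$ so small that $C_2(q-1)^{-1/2}\le c_1/2$. This proves the lower bound.

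**Case 4: short runs.** Suppose that $T\le C_1H$. If $\lambda>0$, then $K$ is bounded by a constant. In Theorem 4.2 this follows from $B\ge1$, and in Theorem 4.6 constants may depend on $K$. Define $m_0$ as in Theorem 4.6. When $H\le T\le C_1H$, we have $Km\lesssim m_0$. It therefore suffices to prove

$$\epsilon_{\rm DEF}\gtrsim\min\{1,m_0/N\},\qquad \epsilon_{\rm DEF\text{-}A}\gtrsim\min\{1,\delta T\}\min\{1,m_0/N\}.\tag{12}$$

Put $T'=\min\{T,H\}$, so that $T'\asymp T$. For DEF, use the event that there is no sync up to $T'/2$, which has probability at least $1/2$. For DEF-A, use the event that the first sync lies in $(T'/2,T']$, which has probability $\gtrsim\delta T'$. On the respective event, the output is $y_t$ for some $t>T'/2$.

If $\lambda=0$, or if $T$ is bounded by a constant, use Record alone, without clocks. Then $u\ge0$ and unseen labels have $u_i=0$, so (10) holds on every trajectory. For $\lambda=0$, (R2) and (11) with $\gamma_s=1/(Ks)$ for $s\le\lceil T'/2\rceil$ give (12). For $\lambda>0$ and bounded $T$, apply (R1) to the first round.

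Otherwise $\lambda>0$ and $T$ is large. Use a local stage from $n=\lceil T^{b/(1+b)}\rceil$ to $n'=\lfloor T'/D\rfloor\ge D^3n$, with $\varepsilon=1/n$. Follow it by Read with $Q_i=\Pi_i$ and $\kappa'=\kappa$. All switches finish by round $T'/4$, before the first sync, and $1\gtrsim\rho\gtrsim1$ with $\rho\le1$.

Since $K$ is bounded, (R1), Lemma B.1 and (9) give $h_i^{\rm read}\gtrsim1$ whenever index $1$ is drawn by round $n$. Lemma B.6, (10) and (11) now give (12).

Together with Appendix A, this proves Theorems 4.2 and 4.6. ∎
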